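\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand\E{{\mathbb E}}

\begin{document}

\title{A short proof of the consistency of detrended fluctuation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a signal with Hurst exponent $H\in(0,1)\cup(1,2)$, the fluctuation function of detrended fluctuation analysis (DFA) of any order $m\geq1$ satisfies $\E F^2(s)\sim\lambda_{m,H}s^{2H}$. An elementary proof of this theorem of L{\o}vsletten is presented. The residual variance is written in terms of the increments of the profile, after which a single Riemann sum gives the scaling law for anti-persistent, persistent and non-stationary signals alike. The prefactor $\lambda_{m,H}$ is read off from the zeros of a polynomial of degree $m$. It is an explicit product, and it is strictly positive. As applications, the asymptotic DFA weight function is found in closed form for every order, and the scaling law is obtained for signals that scale only asymptotically.
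\end{abstract}
\maketitle

\section{Introduction}
Detrended fluctuation analysis (DFA) measures how far the cumulative sum of a time series departs from polynomials of degree $m$ fitted in windows of length $s$ \cite{Peng,Kantelhardt}. Its use as an estimator of the Hurst exponent $H$ rests on the scaling law
\begin{equation}
\E F^2(s)\sim\lambda_{m,H}\,s^{2H},\qquad s\to\infty,
\label{main}
\end{equation}
where $F$ is the fluctuation function, $\lambda_{m,H}>0$, and $\sim$ means that the ratio of the two sides tends to one.

For $m=1$ and fractional Gaussian noise, Eq.~\eqref{main} goes back to Taqqu, Teverovsky and Willinger \cite{Taqqu}, who passed from sums to integrals. First-order DFA was studied further by Bardet and Kammoun \cite{Bardet}. H\"oll and Kantz \cite{HK} treated higher orders for $1/2<H<1$ by expressing $\E F^2(s)$ through the auto-covariance function (acvf). A frequency-domain derivation, based on a continuous-time approximation, was given by Kiyono \cite{Kiyono}; see also \cite{KT}.

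The general theorem, for all $m\geq1$ and $H\in(0,1)\cup(1,2)$, is due to L{\o}vsletten \cite{L}. His proof writes $\E F^2(s)$ as a weighted sum of the acvf or the variogram of the input. The weights are expanded for large $s$, which leads to coefficients $d_q$ given by multiple binomial sums over the entries of an inverse Hilbert matrix. The cases $H<1/2$, $H=1/2$, $1/2<H<1$ and $H>1$ are then treated in turn, and the first of these depends on a cancellation of leading terms. The prefactor emerges as a sum over the $d_q$, whose sign is not evident. The later treatments by H\"oll, Kiyono and Kantz \cite{HKK} and by Prass and Pumi \cite{PP} also work with the covariances of the input.

In this paper the weights are bypassed. It is shown that
\begin{equation}
\E F^2(s)=\frac1{2s}\sum_{i,j=1}^s Q_{ij}\,V(|i-j|),
\label{exact}
\end{equation}
where $Q$ is the hat matrix of the fit and $V(n)\sim c_Hn^{2H}$. Since $2H>0$, the right-hand side divided by $s^{2H}$ is asymptotically a Riemann sum of a continuous function, whatever the value of $H$. Its limit is $\lambda_{m,H}=c_HL_m(H)$, with
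\begin{equation}
L_m(H)=\frac{m+1}{2(2H+1)(H+m+1)}\prod_{k=1}^m\frac{k-H}{k+H}.
\label{product}
\end{equation}
No entry of $Q$ has to be computed, and no result from the works above is used.

Several ingredients have precedents. Rewriting the DFA quadratic form in terms of squared differences is an idea from \cite{L}. There it is applied to the input, and here to the profile. The function $-V/2$ is a generalized covariance in the sense of Matheron \cite{Matheron}. The case $m=1$ of Eq.~\eqref{product} is the constant of \cite{Taqqu}. Analogous residual variances for polynomial fits on a disc are classical in optics, where they are found from Bessel integrals \cite{Noll}. We are not aware of an earlier statement of Eq.~\eqref{product} for DFA of general order.

Section~\ref{sec2} defines the Hurst exponent and introduces $V$. The proof is completed in Section~\ref{sec3}. Section~\ref{sec4}, which is not needed for the proof, identifies the prefactor with that of \cite{L} and discusses signals without exact scaling.

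\section{Hurst exponent}\label{sec2}
\subsection{Definition}
Throughout, $X(1),X(2),\ldots$ have mean zero and finite variance, and $Y(t)=\sum_{k=1}^tX(k)$ is the profile. As in \cite{L}, the process $X$ has Hurst exponent $H$ if, for some $\sigma>0$, either

i) $1<H<2$, and $X$ has stationary increments with variogram
\[
S(n)=\E[X(t+n)-X(t)]^2=\sigma^2n^{2H-2},
\]
or

ii) $0<H<1$, and $X$ is stationary with
\[
\E[Y(t+n)-Y(t)]^2=\sigma^2n^{2H}.
\]
Fractional Brownian motion is an example of i) and fractional Gaussian noise of ii), but no assumption is made on the distribution of $X$.

\subsection{A property common to both cases}
In both cases there are deterministic sequences $U$ and $V$ such that, for all times $a$ and $b$,
\begin{multline}
\E[Y(a)-Y(b)]^2\\
=V(|a-b|)+(a-b)[U(a)-U(b)],
\label{UV}
\end{multline}
and
\begin{equation}
V(n)\sim c_Hn^{2H},\quad
c_H=\begin{cases}
\sigma^2&\text{if }H<1,\\[2pt]
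\dfrac{-\sigma^2}{2H(2H-1)}&\text{if }H>1.
\end{cases}
\label{Vasym}
\end{equation}
In case ii) this is the definition, with $U=0$. In case i), sum the identity
\[
\E X(k)X(l)=\tfrac12\left\{\E X(k)^2+\E X(l)^2-S(|k-l|)\right\}
\]
over $b<k,l\leq a$. This gives Eq.~\eqref{UV} with
\begin{equation}
U(a)=\sum_{k=1}^a\E X(k)^2,\quad
V(n)=-\sum_{j=1}^{n-1}(n-j)S(j),
\label{Vmotion}
\end{equation}
and $n^{-2H}V(n)\to-\sigma^2\int_0^1(1-u)u^{2H-2}\,du=c_H$.

\section{Detrended fluctuation analysis}\label{sec3}
\subsection{DFA algorithm}
Fix an order $m\geq1$ and a scale $s>m$. Let $Q$ be the orthogonal projection of $\mathbb R^s$ onto the polynomials of degree at most $m$, sampled at $1,\ldots,s$. In the window following time $t$ the profile is the vector $\mathbf y$ with entries $y_i=Y(t+i)$, $1\leq i\leq s$, and the residual variance is
\[
F_t^2(s)=\frac1s\,\mathbf y^T(I-Q)\mathbf y .
\]
Averaging over any fixed set of windows, overlapping or not, gives $F^2(s)$.

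A polynomial trend of degree less than $m$ in the input adds a polynomial of degree at most $m$ to the profile, and $I-Q$ removes it. Such a trend therefore leaves $F_t^2(s)$ unchanged, and we may take it to be zero.

\subsection{How DFA relates to the increments of the profile}
The matrix $Q$ is symmetric and reproduces constant and linear functions, so
\[
\sum_jQ_{ij}=1,\qquad\sum_jQ_{ij}\,(i-j)=0 .
\]
By the first relation,
\[
F_t^2(s)=\frac1{2s}\sum_{i,j=1}^sQ_{ij}\,(y_i-y_j)^2 .
\]
Take expectations and insert Eq.~\eqref{UV}. By the second relation the terms containing $U$ drop out:
\begin{multline*}
\sum_{i,j}Q_{ij}\,(i-j)[U(t+i)-U(t+j)]\\
=2\sum_iU(t+i)\sum_jQ_{ij}\,(i-j)=0 .
\end{multline*}
What remains does not depend on $t$, and is Eq.~\eqref{exact}.

\subsection{Proof of DFA scaling}
We now prove the theorem in the following form. \emph{Let $m\geq1$, and let the input be a process with Hurst exponent $H\in(0,1)\cup(1,2)$, possibly superposed on a polynomial trend of degree less than $m$. Then Eq.~\eqref{main} holds with}
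\[
\lambda_{m,H}=c_HL_m(H)>0,
\]
\emph{where $c_H$ and $L_m$ are given by Eqs.~\eqref{Vasym} and \eqref{product}.}

\medskip
\emph{The limit.} Let $p_0,\ldots,p_m$ be orthonormal polynomials on $[0,1]$ with $\deg p_k=k$. Put $\mathbf p=(p_0,\ldots,p_m)^T$ and
\[
K(x,y)=\mathbf p(x)^T\mathbf p(y).
\]
In the basis $p_k(i/s)$, the least squares formula for $Q$ reads
\[
sQ_{ij}=\mathbf p(\tfrac is)^TM_s^{-1}\mathbf p(\tfrac js),\qquad
M_s=\frac1s\sum_{l=1}^s\mathbf p(\tfrac ls)\mathbf p(\tfrac ls)^T,
\]
and $M_s$ tends to the identity matrix by orthonormality. By Eq.~\eqref{Vasym}, for each $\varepsilon>0$ there is a $C_\varepsilon$ such that $|V(n)-c_Hn^{2H}|\leq\varepsilon n^{2H}+C_\varepsilon$ for all $n\geq0$. Hence, uniformly in $1\leq i,j\leq s$,
\begin{align*}
sQ_{ij}&=K(\tfrac is,\tfrac js)+o(1),\\
s^{-2H}V(|i-j|)&=c_H\left|\tfrac is-\tfrac js\right|^{2H}+o(1).
\end{align*}
Both leading terms are bounded and continuous functions of $(i/s,j/s)$. Thus Eq.~\eqref{exact}, divided by $s^{2H}$, is a Riemann sum up to $o(1)$, and $s^{-2H}\E F^2(s)\to c_HL(H)$, where
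\begin{equation}
L(z)=\frac12\int_0^1\!\!\int_0^1K(x,y)\,|x-y|^{2z}\,dx\,dy,\quad z\geq0.
\label{Ldef}
\end{equation}

\medskip
\emph{The prefactor.} It remains to show that $L=L_m$ and that $c_HL_m(H)>0$. The kernel $K$ reproduces polynomials of degree at most $m$ in either variable, so
\[
\int_0^1\!\!\int_0^1K(x,y)\,x^ay^b\,dx\,dy=\int_0^1x^{a+b}\,dx
\]
for integers $a,b\geq0$ with $\min(a,b)\leq m$. For $z=0,1,\ldots,m$ every monomial in $(x-y)^{2z}$ is of this kind, and so we may set $y=x$ in it. This gives
\begin{equation}
L(0)=\tfrac12,\qquad L(1)=\cdots=L(m)=0 .
\label{zeros}
\end{equation}

These values determine $L$. Indeed, by the symmetry of $K$,
\[
L(z)=\int_0^1w(u)u^{2z}du,\quad w(u)=\int_0^{1-u}\!\!K(x,x+u)\,dx,
\]
where $w$ is a polynomial of degree at most $2m+1$ with $w(1)=0$. The difference $p_k(x+u)-p_k(x)$ has degree less than $k$ in $x$, and is therefore orthogonal to $p_k$. Hence $\int_0^1K(x,x+u)\,dx=m+1$. Subtracting $w(u)$, and putting $x=1+y-u/2$ in the remaining integral over $[1-u,1]$, we get
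\[
m+1-w(u)=\int_{-u/2}^{u/2}K\left(1+y-\tfrac u2,\,1+y+\tfrac u2\right)dy .
\]
As $K$ is symmetric, this is odd in $u$. Thus $w'$ is even, say $w'(u)=\sum_{k=1}^{m+1}a_ku^{2k-2}$, and integration by parts gives
\[
(2z+1)L(z)=-\int_0^1w'(u)u^{2z+1}du=-\sum_{k=1}^{m+1}\frac{a_k}{2(z+k)} .
\]
It follows that
\[
P(z)=(2z+1)(z+1)(z+2)\cdots(z+m+1)\,L(z)
\]
is a polynomial of degree at most $m$. By Eq.~\eqref{zeros} it vanishes at $1,\ldots,m$, and $P(0)=(m+1)!/2$. Therefore
\[
P(z)=\frac{m+1}2\prod_{k=1}^m(k-z),
\]
which is Eq.~\eqref{product}.

For $0<H<1$ all factors of $c_HL_m(H)$ are positive. For $1<H<2$ exactly two are negative, namely $c_H$ and $1-H$. So $\lambda_{m,H}>0$, and the proof is complete.\hfill$\square$

\section{Application}\label{sec4}
\subsection{The weight function}
The weighted sums of \cite{HK,L} are consequences of Eq.~\eqref{exact}, whose derivation did not use scaling. Write $x_+=\max(x,0)$ and define
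\[
G(j,s)=\frac12\sum_{i,l=1}^sQ_{il}\,(|i-l|-j)_+ .
\]
For any stationary signal with acvf $\gamma$, Eq.~\eqref{UV} holds with $U=0$ and
\begin{equation}
V(n)=n\gamma(0)+2\sum_{j\geq1}(n-j)_+\gamma(j).
\label{Vnoise}
\end{equation}
For any signal with stationary increments, it holds with Eq.~\eqref{Vmotion}. Substitution in Eq.~\eqref{exact} yields, respectively,
\begin{align*}
s\,\E F^2(s)&=G(0,s)\gamma(0)+2\sum_{j=1}^{s-1}G(j,s)\gamma(j),\\
s\,\E F^2(s)&=-\sum_{j=1}^{s-1}G(j,s)S(j).
\end{align*}
The vectors $(\gamma(0),\ldots,\gamma(s-1))$ span $\mathbb R^s$, so the first identity determines its weights. Hence $G$ is the weight function of \cite{L}.

The Riemann sum argument above shows that $s^{-2}G(j,s)=g(j/s)+o(1)$, uniformly in $0\leq j\leq s$, where
\[
g(v)=\int_v^1w(u)(u-v)\,du=\sum_{q=0}^{2m+3}d_qv^q .
\]
These $d_q$ are thus the coefficients of the asymptotic weight function in \cite{L}. Integrating $g(v)v^{2z-2}$ over $[0,1]$ gives
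\begin{equation}
\sum_{q=0}^{2m+3}\frac{d_q}{q+2z-1}=\frac{L_m(z)}{2z(2z-1)},
\label{dq}
\end{equation}
first for $z>1/2$, and then as an identity of rational functions. In \cite{L}, where $\sigma=1$, the prefactor is the left-hand side at $z=H$, multiplied by $2H(2H-1)$ if $H<1$ and by $-1$ if $H>1$ (it is $d_0$ at $H=1/2$). By Eq.~\eqref{dq} this equals $c_HL_m(H)$.

Comparing residues in Eq.~\eqref{dq} also gives the coefficients themselves:
\begin{gather*}
d_0=\frac{m+1}{2(2m+1)(2m+3)},\qquad d_2=\frac{m+1}2,\\
d_{2k+1}=\frac{(-1)^k(m+1)\,(m+k)!}{2(4k^2-1)\,(k!)^2\,(m+1-k)!}
\end{gather*}
for $0\leq k\leq m+1$, and all other $d_q$ vanish. For $m\leq6$ these are the numbers in Table III of \cite{L}.

\subsection{Signals that scale only asymptotically}
The proof used the signal only through Eqs.~\eqref{UV} and \eqref{Vasym}. The theorem therefore remains true if the power laws in i) and ii) hold only asymptotically as $n\to\infty$. In case ii) this is immediate. In case i), an error $o(j^{2H-2})$ in $S(j)$ changes $V(n)$ by $o(n^{2H})$.

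For example, suppose that $X$ is stationary, with $\sum_j|\gamma(j)|<\infty$ and $\sum_{j\in\mathbb Z}\gamma(j)>0$. A sampled Ornstein--Uhlenbeck process is of this type. By Eq.~\eqref{Vnoise}, $V(n)\sim n\sum_{j\in\mathbb Z}\gamma(j)$, so $H=1/2$ and
\[
\E F^2(s)\sim\frac{(m+1)\,s}{2(2m+1)(2m+3)}\sum_{j\in\mathbb Z}\gamma(j).
\]
For $m=1$ the numerical factor is $1/15$, in agreement with Theorem 4.1 of \cite{PP}.

\section{Concluding remarks}
The consistency of DFA has been reduced to the identity \eqref{exact}, one Riemann sum, and the identification of a polynomial from its zeros. The simplification comes from working with the profile. The acvf of an anti-persistent signal behaves like $n^{2H-2}$, whose continuum version is not integrable at the origin, and this is what forces a separate cancellation argument when the acvf is used. The function $n^{2H}$ has no such singularity. Non-stationarity enters only through the term containing $U$ in Eq.~\eqref{UV}, which every fit of order $m\geq1$ removes.

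\begin{thebibliography}{99}
\bibitem{Peng} C.-K. Peng, S. V. Buldyrev, S. Havlin, M. Simons, H. E. Stanley, and A. L. Goldberger, Phys. Rev. E \textbf{49}, 1685 (1994).
\bibitem{Kantelhardt} J. W. Kantelhardt, E. Koscielny-Bunde, H. H. A. Rego, S. Havlin, and A. Bunde, Physica A \textbf{295}, 441 (2001).
\bibitem{Taqqu} M. S. Taqqu, V. Teverovsky, and W. Willinger, Fractals \textbf{3}, 785 (1995).
\bibitem{Bardet} J.-M. Bardet and I. Kammoun, IEEE Trans. Inf. Theory \textbf{54}, 2041 (2008).
\bibitem{HK} M. H\"oll and H. Kantz, Eur. Phys. J. B \textbf{88}, 327 (2015).
\bibitem{Kiyono} K. Kiyono, Phys. Rev. E \textbf{92}, 042925 (2015); arXiv:1508.02204.
\bibitem{KT} K. Kiyono and Y. Tsujimoto, Phys. Rev. E \textbf{94}, 012111 (2016).
\bibitem{L} O. L{\o}vsletten, Phys. Rev. E \textbf{96}, 012141 (2017); arXiv:1609.09331.
\bibitem{HKK} M. H\"oll, K. Kiyono, and H. Kantz, Phys. Rev. E \textbf{99}, 033305 (2019); arXiv:1811.12187.
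\bibitem{PP} T. S. Prass and G. Pumi, J. Multivariate Anal. \textbf{182}, 104703 (2021); arXiv:1910.10589.
\bibitem{Matheron} G. Matheron, Adv. Appl. Probab. \textbf{5}, 439 (1973).
\bibitem{Noll} R. J. Noll, J. Opt. Soc. Am. \textbf{66}, 207 (1976).
\end{thebibliography}

\end{document}
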